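# Two Short Steps: An Elementary Derivation of the (Sub-)Differential of a Condition Number Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a network towards well-conditioned weights calls for a penalty whose derivative is available in closed form. Nenov, Haider and Balazs proposed such a penalty and computed its gradient and limiting subdifferential using Lewis's theory of unitarily invariant functions and several rules of nonsmooth calculus. This note proves their theorem from the definitions and the singular value decomposition. The gradient formula follows from one application of the triangle inequality, which also gives a sharp remainder bound. All subgradients are identified by evaluating one inequality at one test matrix. Along the way, we show that the subdifferential formula has to be read over all singular value decompositions.

## 1. Introduction

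The condition number $\kappa(S)=\|S\|_2\|S^\dagger\|_2$ measures how strongly a weight matrix $S$ can amplify relative errors. It is discontinuous where the rank drops, which makes it an awkward training penalty. Nenov, Haider and Balazs [1] therefore replace it with

$$
r(S)=\frac12\|S\|_2^2-\frac1{2\nu}\|S\|_F^2,\qquad S\in\mathbb R^{n\times m},\quad \nu=\min\{n,m\}. \tag{1.1}
$$

Their main result [1, Theorem 3.1] gives the gradient of $r$ where the largest singular value is simple, and the limiting subdifferential elsewhere.

The underlying facts about the spectral norm are classical. Its smooth points were characterized by Holub [2], and its subdifferential was described by Watson [3]. Existing derivations go through transfer theorems for functions of singular values [4–7], convex duality [3, 8], differentiation of a maximum [9, 10], or eigenvalue perturbation theory [11]. The proof in [1] takes the first route.

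The contribution of this note is a proof that invokes none of these results. It has two independent steps.

1. Lower the largest singular value to the second largest, and measure the removed part in the Frobenius norm. This traps the spectral norm between two functions that are smooth near $S$ and touch at $S$.
2. Test a subgradient against a multiple of its own polar factor. The resulting inequality says that a sum of non-positive terms is non-negative, and the vanishing of these terms is the desired formula.

Section 2 fixes notation and relates $r$ to $\kappa$. Section 3 states the main theorem, and Section 4 illustrates it. The proof is in Appendix C, and Appendix D compares it with earlier arguments. For completeness, the other three theorems of [1] are also reproved.

## 2. Matrix Regularization

We use the inner product $\langle A,B\rangle=\operatorname{tr}(A^TB)$ on $\mathbb R^{n\times m}$. A singular value decomposition (SVD) is written

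$$
S=U\operatorname{Diag}(\sigma_1,\dots,\sigma_\nu)V^T=\sum_{i=1}^\nu\sigma_iu_iv_i^T,\qquad \sigma_1\ge\dots\ge\sigma_\nu\ge0,
$$

where $U,V$ are orthogonal with columns $u_i,v_i$. Then $\|S\|_2=\sigma_1$ and $\|S\|_F^2=\sum_i\sigma_i^2$. For $S\ne0$ we have $\kappa(S)=\sigma_1/\sigma_{\min>0}$, where $\sigma_{\min>0}$ is the least positive singular value. For every matrix $A$ and all unit vectors $u,v$,

$$
|u^TAv|\le\|A\|_2\le\|A\|_F. \tag{2.1}
$$

The following statement contains Theorems 2.1 and 2.2 of [1] and explains why $r$ can stand in for $\kappa$.

**Theorem 2.1.** *The function $r$ is non-negative. For $S\neq0$, it vanishes exactly when $S$ has full rank and $\kappa(S)=1$, and*

$$
\kappa(S)\le\sqrt{1+2\nu\,\sigma_{\min>0}^{-2}\,r(S)}\le\exp\!\big(\nu\,\sigma_{\min>0}^{-2}\,r(S)\big).
$$

*Proof.* We have $2\nu\,r(S)=\sum_{i=1}^\nu(\sigma_1^2-\sigma_i^2)$. The terms are non-negative, and they all vanish exactly when all $\nu$ singular values agree. Keeping only a term with $\sigma_i=\sigma_{\min>0}$ gives the first inequality. The second is $1+x\le e^x$. ∎

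## 3. Differential Calculus

We write $\hat\partial r$ for the Fréchet subdifferential and $\partial r$ for the limiting (Mordukhovich) subdifferential used in [1]. Both are defined in Appendix B. Differentiability is meant in the Fréchet sense.

**Theorem 3.1.** *Let $S\in\mathbb R^{n\times m}$.*

*(i) If $\sigma_1>\sigma_i$ for all $i>1$, then $r$ is differentiable at $S$ and, for any SVD of $S$,*

$$
\nabla r(S)=\sigma_1u_1v_1^T-\frac1\nu S. \tag{3.1}
$$

*(ii) For every $S$,*

$$
\partial r(S)=\hat\partial r(S)=\operatorname{conv}\{\sigma_iu_iv_i^T\mid\sigma_i=\sigma_1\}-\frac1\nu S, \tag{3.2}
$$

*where the pairs $(u_i,v_i)$ range over all SVDs of $S$. Moreover, each subgradient can be represented using a single SVD, which depends on that subgradient.*

In [1], formula (3.2) is printed after one SVD has been chosen. It is false if that choice is held fixed (Appendix A). The reading above is the one supplied by the theorem of Lewis on which [1] relies.

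The gradient formula yields the descent property [1, Theorem 3.2], here with an explicit range of step sizes. Rank one has to be excluded, since then $\kappa(S)=1$ is already minimal.

**Theorem 3.2.** *Suppose $\sigma_1>\sigma_2>0$. Then $\kappa(S-\lambda\nabla r(S))<\kappa(S)$ whenever $0<\lambda\le1-1/\kappa(S)$.*

**Remark 3.3.** The hypothesis of Theorem 3.1(i) holds almost everywhere. For $\nu=1$ it is vacuous. For $\nu\ge2$, take whichever of $S^TS$ and $SS^T$ has size $\nu\times\nu$. The discriminant of its characteristic polynomial is a polynomial in the entries of $S$, and it is non-zero at $\operatorname{Diag}(\nu,\dots,1)$. Its zero set therefore has measure zero, and outside that set the singular values are distinct.

## 4. Worked Examples

### 4.1. A Simple Largest Singular Value

When $\sigma_1>\sigma_2$, the proof of Theorem 3.1(i) gives, for perturbations $H$ of any size,

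$$
0\le\|S+H\|_2-\sigma_1-u_1^THv_1\le\frac{\|H\|_F^2}{2(\sigma_1-\sigma_2)}. \tag{4.1}
$$

To test the constant, let $\gamma=\sigma_1-\sigma_2$ and take

$$
S=\begin{pmatrix}\sigma_1&0\\0&\sigma_2\end{pmatrix},\qquad H=\begin{pmatrix}0&\varepsilon\\ \varepsilon&0\end{pmatrix}.
$$

The middle expression in (4.1) equals $\sqrt{\gamma^2/4+\varepsilon^2}-\gamma/2=\varepsilon^2/\gamma+O(\varepsilon^4)$, while the upper bound equals $\varepsilon^2/\gamma$. Hence the constant cannot be improved.

### 4.2. A Repeated Largest Singular Value

The SVDs of the $2\times2$ identity $I$ are those with $U=V$. For $w=(\cos\theta,\sin\theta)^T$,

$$
ww^T-\frac12I=\frac12\begin{pmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{pmatrix}.
$$

Thus (3.2) gives the disc

$$
\partial r(I)=\left\{\begin{pmatrix}a&b\\ b&-a\end{pmatrix}\;\middle|\;a^2+b^2\le\frac14\right\}. \tag{4.2}
$$

## 5. Conclusion

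The differential calculus of the regularizer (1.1) rests on two elementary relations, (C.1) and (C.3) below. The first gives differentiability and the gradient, together with an optimal remainder bound for the spectral norm. The second identifies all subgradients at every matrix, whatever its shape, rank or singular value multiplicities.

# Appendix

## A. On the Choice of Singular Vectors

**Example A.1.** For $S=I\in\mathbb R^{2\times2}$ and one fixed SVD, the right-hand side of (3.2) is the segment joining $u_1u_1^T-\frac12I$ to $u_2u_2^T-\frac12I$. This is only one diameter of the disc (4.2). It rotates when the SVD changes, whereas $\partial r(I)$ does not depend on any such choice. So the formula cannot hold with the SVD fixed.

## B. Essentials from Subdifferential Calculus

Only two definitions are needed. Let $f:\mathbb R^{n\times m}\to\mathbb R$ be continuous.

**Definition B.1 (Fréchet subdifferential).** A matrix $Z$ belongs to $\hat\partial f(S)$ if

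$$
\liminf_{H\to0}\frac{f(S+H)-f(S)-\langle Z,H\rangle}{\|H\|_F}\ge0.
$$

**Definition B.2 (Limiting subdifferential).** A matrix $Z$ belongs to $\partial f(S)$ if there are sequences $S_k\to S$ and $Z_k\to Z$ with $Z_k\in\hat\partial f(S_k)$. The usual additional requirement $f(S_k)\to f(S)$ is automatic by continuity.

## C. Proofs

**Proof of Theorem 3.1(i).** If $\nu=1$, then $r\equiv0$ and $S=\sigma_1u_1v_1^T$, so (3.1) holds. Otherwise put $\gamma=\sigma_1-\sigma_2>0$. Subtracting $\gamma u_1v_1^T$ from $S$ replaces $\sigma_1$ by $\sigma_2$, so $\|S-\gamma u_1v_1^T\|_2=\sigma_2$. By (2.1) and the triangle inequality, every $H$ satisfies

$$
\boxed{\;\sigma_1+u_1^THv_1\;\le\;\|S+H\|_2\;\le\;\sigma_2+\|\gamma u_1v_1^T+H\|_F.\;} \tag{C.1}
$$

Since $x\le(x^2+\gamma^2)/(2\gamma)$ for all real $x$, the right-hand side is at most $\sigma_1+u_1^THv_1+\|H\|_F^2/(2\gamma)$. This proves (4.1), so $\|\cdot\|_2$ is differentiable at $S$ with gradient $u_1v_1^T$. Differentiating (1.1) gives (3.1). ∎

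**Proof of Theorem 3.1(ii).** Given a matrix $Z$, put $G=Z+S/\nu$ and

$$
e(H)=\tfrac12\|S+H\|_2^2-\tfrac12\|S\|_2^2-\langle G,H\rangle.
$$

Expanding the Frobenius norm gives

$$
r(S+H)-r(S)-\langle Z,H\rangle=e(H)-\tfrac1{2\nu}\|H\|_F^2.
$$

It follows that

$$
Z\in\hat\partial r(S)\iff e(H)\ge0\ \text{ for all }H. \tag{C.2}
$$

Indeed, "$\Leftarrow$" is immediate. For "$\Rightarrow$", the function $e$ is convex with $e(0)=0$, so $e(H)\ge\liminf_{t\downarrow0}e(tH)/t\ge0$. For fixed $H$, the number $e(H)$ depends continuously on $(S,Z)$. The condition in (C.2) therefore survives limits, and $\partial r(S)=\hat\partial r(S)$.

If $G=\sigma_1u_iv_i^T$, where $(u_i,v_i)$ comes from any SVD of $S$ and $\sigma_i=\sigma_1$, then (2.1) gives

$$
e(H)\ge\tfrac12(\sigma_1+u_i^THv_i)^2-\tfrac12\sigma_1^2-\sigma_1u_i^THv_i=\tfrac12(u_i^THv_i)^2\ge0.
$$

As $e(H)$ is affine in $G$, it stays non-negative for convex combinations of such matrices. This proves "$\supseteq$" in (3.2).

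Conversely, suppose $e\ge0$. Take an SVD $G=\sum_{i=1}^\nu g_ip_iq_i^T$, and set $\tau=\sum_{i=1}^\nu g_i$ and $Q=\sum_{i=1}^\nu p_iq_i^T$. Since $\|Q\|_2=1$ and $\langle G,Q\rangle=\tau$, we have $e(\tau Q-S)=\langle G,S\rangle-\frac12\tau^2-\frac12\sigma_1^2$. Completing the square,

$$
\boxed{\;0\le e(\tau Q-S)=-\tfrac12(\tau-\sigma_1)^2-\sum_{i=1}^\nu g_i\,\big(\sigma_1-p_i^TSq_i\big).\;} \tag{C.3}
$$

By (2.1), each subtracted term is non-negative, so all of them vanish. Thus $\sum_ig_i=\sigma_1$, and $p_i^TSq_i=\sigma_1$ whenever $g_i>0$.

If $\sigma_1=0$, then $G=0$, as required. Otherwise

$$
G=\sum_{g_i>0}\frac{g_i}{\sigma_1}\,\sigma_1p_iq_i^T
$$

is a convex combination, and it remains to see that its pairs $(p_i,q_i)$ belong to one SVD of $S$. For these pairs, equality in the Cauchy–Schwarz inequality gives $Sq_i=\sigma_1p_i$ and $S^Tp_i=\sigma_1q_i$. Hence $S$ maps the orthogonal complement of these $q_i$ into that of these $p_i$. Appending an SVD of this restriction completes them to an SVD of $S$. This proves "$\subseteq$" and the last assertion. ∎

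**Proof of Theorem 3.2.** By (3.1),

$$
S-\lambda\nabla r(S)=\Big(1+\frac\lambda\nu\Big)\big(S-t\sigma_1u_1v_1^T\big),\qquad t=\frac{\lambda}{1+\lambda/\nu}.
$$

The scalar factor does not affect $\kappa$. The other factor has the singular values of $S$, with $\sigma_1$ replaced by $(1-t)\sigma_1$. Since $0<t<1-1/\kappa(S)$, this value lies strictly between $\sigma_{\min>0}$ and $\sigma_1$. The least positive singular value is unchanged, because it occurs among $\sigma_2,\dots,\sigma_\nu$. The largest one drops to $\max\{(1-t)\sigma_1,\sigma_2\}<\sigma_1$. ∎

## D. Discussion on Earlier Proofs

### D.1. Transfer Theorems

The proof in [1] applies three theorems of Lewis [4], on convexity, subgradients and gradients of functions of singular values. These rest on von Neumann's trace inequality. It also uses a maximum rule, a sum rule for limiting subdifferentials, and the theorem that a convex function with a unique subgradient is differentiable. The short proof of the general transfer formula in [6] uses Moreau envelopes and the trace inequality with its equality case. These theories cover far more functions than $r$, but none of these ingredients is needed in Appendix C.

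### D.2. Duality

The shortest earlier route known to us starts from the description

$$
\partial\|\cdot\|_2(S)=\{G\mid\|G\|_*\le1,\ \langle G,S\rangle=\|S\|_2\},
$$

where $\|\cdot\|_*$ is the nuclear norm [3], and inserts an SVD of $G$. To reach Theorem 3.1 this way, one needs:

- the description of the subdifferential of a norm by its dual norm;
- the duality of the spectral and nuclear norms;
- a subdifferential chain rule for the square;
- a sum rule for the limiting subdifferential;
- the unique-subgradient criterion for differentiability [8, Theorem 25.1].

The proof of part (ii) is a compression of this route, and the idea of decomposing $G$ is borrowed from it. Relation (C.3) is the equality case of the Fenchel–Young inequality for $\frac12\|\cdot\|_2^2$ and $\frac12\|\cdot\|_*^2$, written out explicitly. Because it works directly with the squared norm, this one substitution replaces the first three items. The standard convexity argument in (C.2) replaces the fourth, and (C.1) removes the fifth.

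### D.3. Maxima and Perturbation Theory

Differentiability can also be obtained by following the maximizing vectors as the matrix varies, through compactness as in Danskin's theorem [9] or through the perturbation theory of a simple eigenvalue [11]. Gap-dependent quadratic bounds related to (4.1) are known as well. For example, [12] derives one for symmetric matrices from the min-max principle, assuming the perturbation is small relative to the gap.

Inequality (C.1) involves no singular vector of $S+H$ and needs no smallness assumption. Squeezing a function between two touching smooth functions is a standard device. We are not aware of an earlier use of the particular upper bound in (C.1) for this purpose.
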